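# Firing-rate limits for spiking control of a soft crawler: near stall, bursting outruns resonance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A describing function analysis predicts that a two-segment soft crawler under relay feedback is fastest at mechanical resonance. We determine how much faster it can crawl near stall, that is, when friction is weakly anisotropic or the slope is almost the steepest it can climb. We assume Coulomb friction, a start from rest, and a bounded actuator strong enough to make a segment slip. Let $\delta$ be the small force margin left for propulsion. The best speed of a controller with $m\ge2$ output modes and a mean rate of at most $\nu\ge1$ spikes per mechanical time unit is, up to constant factors,

$$\delta\,m\nu\,\log\Big(1+\frac{1}{m\nu\sqrt\delta}\Big).$$

The upper bound allows arbitrary sensing and computation, and a bursting controller attains it. Resonant gaits have speed $O(\delta)$. The optimum has order $\sqrt\delta$ and requires $m\nu\gtrsim\delta^{-1/2}$. For two-level actuation and damping ratio at least $3/\sqrt8$, we also find the exact leading constants on both sides of the transition at $\nu\asymp\delta^{-1/2}$.

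**Index Terms.** Spiking control systems, soft robotics, performance limitations, bursting, dry friction.

## I. Introduction

Spiking controllers act through discrete events, and their appeal for soft robots rests partly on needing few of them. It is therefore useful to know what motion a given number of events can produce. Crawling is a good test case, since one actuator and two frictional contacts suffice for locomotion.

Arbelaiz, Franci, Leonard, Sepulchre, and Bamieh [1] drive such a crawler with a bistable circuit that switches twice per gait cycle. Approximating the circuit by a hysteretic relay and applying harmonic balance, they find that the best switching threshold equals the strain amplitude and produces resonance. Related frequency-domain optimization appears in [2]. The analysis in [1] concerns strongly anisotropic friction on level ground and optimizes one parameter of one controller. We keep the same body and force bound and optimize over all controllers. We work in the complementary regime, in which friction barely suffices for propulsion. Every crawler enters this regime as the slope approaches its frictional climbing limit.

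Two-body crawlers without a spring have a long history. Chernousko [3], [4] optimized piecewise constant forces. Hyun and Verriest [5] treated anisotropic friction with bounded force and excursion, within a class of symmetric periodic inputs. Conditions for locomotion are given in [6] for isotropic friction and in [7] for slopes. The scale $\sqrt\delta$ is already natural in these models, being the speed gained under acceleration $\delta$ over a bounded stroke. Our subject is the number of spikes needed to reach it when the actuator works against a spring.

General results on controls with few switchings [8], [9] bound the loss from above for a fixed plant. Here we need matching bounds in both directions, uniformly as $\delta\to0$. Our controller borrows two familiar ideas: pulse-width modulation, and the generation of bursts by nested fast and slow feedback loops [10].

*Main Contributions.* All results assume Coulomb friction, a start from rest, a small margin $\delta$, and an actuator able to make a segment slip (Assumption 1).

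1. We bound the speed of every controller that switches among $m$ non-increasing strain feedback laws at mean rate at most $\nu$, for any $\nu\ge1$ and any positive damping. The class includes quantized actuators and the singular limit of the circuit in [1].
2. We construct a bursting controller that meets this bound up to a constant independent of $m$, $\nu$ and $\delta$. The possible improvement over resonance is thus of order $\delta^{-1/2}$, and no more.
3. For two-level actuation and damping ratio $\zeta\ge3/\sqrt8$, we obtain exact asymptotics. As $\delta\to0$, a fixed rate $\nu\ge1$ improves on the best relay by exactly the factor $1+\nu/\kappa$, where $\kappa=\zeta+\sqrt{\zeta^2-1}$.

No harmonic approximation is used.

*Paper Structure.* §II fixes conventions and §III defines the model. §IV gives the speed limit, §V the controller that reaches it, and §VI the exact constants. Their proofs are in Appendices I, II and III, respectively. §VII concludes.

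## II. Mathematical Preliminaries

*a) Notation.* All variables are dimensionless, and primes denote time derivatives. We write $z_+=\max(z,0)$, and $|E|$ for the measure of a set $E$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the parameters $(U,b,\zeta)$ below and are locally uniform in them. The relation $f\sim g$ means $f/g\to1$. We set

$$F(x):=x\log(1+1/x),\qquad x>0.$$

This function increases from $0$ to $1$.

*b) Solutions.* Coulomb friction is a maximal monotone graph. An affine system with such friction and bounded measurable forcing has a unique absolutely continuous solution from each initial state [11]. Statements about derivatives hold almost everywhere. We use the scalar comparison principle, and the fact that two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree.

## III. The spiking crawler: Dynamics & Control

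### A. Dynamics of the body

Let $v_1,v_2$ be the velocities of the tail and head, and let $s$ be the strain. Put $q=v_1+v_2$ and $w=v_2-v_1=s'$. The body model of [1], with the piecewise constant friction used there for optimization, reads

$$q'=g_1+g_2-a,\qquad w'=u-s-2\zeta w+g_2-g_1. \tag{1}$$

Here $g_i=0$ if $v_i>0$, $g_i=b$ if $v_i<0$, and $g_i\in[0,b]$ if $v_i=0$. The last case allows sticking. The natural frequency is $1$, and the input satisfies $|u|\le U$. In the notation of [1],

$$U=2\pi_V M,\qquad b=\pi_f(1+\Delta),\qquad a=2\pi_f(\Delta+\ell).$$

The parameter $\Delta$ is the ratio of forward to backward friction. We have added a constant load $\ell\ge0$ on each segment, in units of backward friction, to represent a slope. The *propulsion margin* is

$$\delta:=b-a=\pi_f(1-\Delta-2\ell).$$

**Assumption 1.** $U>b>0$ and $\zeta>0$. The margin satisfies $0<\delta\le\delta_0$, where $\delta_0=\delta_0(U,b,\zeta)$ is sufficiently small. Initially $s=w=q=0$.

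We write $S:=U-b$. On level ground, $U>b$ is the limiting form of the force condition in [1], and the optimal speed predicted there becomes

$$\bar v^*_{\rm com}=\frac{1}{\pi\zeta}\cos\frac{\pi a}{2b}\Big(U-b\sin\frac{\pi a}{2b}\Big)\sim\frac{S}{2\zeta b}\,\delta. \tag{2}$$

Since $q'\ge\delta$ whenever $q<0$, we always have $q\ge0$. Unless both segments are at rest, at least one therefore moves forward, and (1) reduces to

$$q'=g-a,\qquad w'=u-s-2\zeta w-g\,\mathrm{sgn}\,w,\qquad g\in[0,b]. \tag{3}$$

The crawler *slips* when $|w|>q$, in which case $g=b$ and $q'=\delta$. It *coasts* when $|w|<q$, in which case $g=0$ and $q'=-a$. In all cases $q'\le\delta$. The distance traveled is

$$X(T)=\tfrac12\int_0^Tq\,dt.$$

A *stroke* is a maximal time interval on which $w\ne0$. The reflection $(s,w,u)\mapsto(-s,-w,-u)$ exchanges extension and contraction strokes, so it suffices to analyze extensions.

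### B. Spiking controllers and their firing rate

**Definition III.1.** A *mode* is a continuous non-increasing function $\varphi:\mathbb R\to[-U,U]$. A controller with $m$ modes applies $u(t)=\varphi_{j(t)}(s(t))$, where $j(t)\in\{1,\dots,m\}$ is piecewise constant. A *spike* is a jump of $j$.

The rule that selects $j(t)$ is unrestricted. The relay of [1] has the constant modes $\pm U$ and switches when $s$ reaches $\pm\beta$. The singular limit of the FitzHugh–Nagumo circuit also has two modes, as long as its force stays within $[-U,U]$, because voltage decreases with strain on each attracting sheet. Both controllers fire at most once per stroke.

Define

$$\mathcal V_m(\nu):=\limsup_{T\to\infty}\ \sup\ \frac{X(T)}{T},$$

where the supremum is over controllers with $m$ modes and at most $\nu T$ spikes in $[0,T]$. Define $\mathcal V_\pm(\nu)$ in the same way with the modes fixed to $\pm U$. Define $\mathcal V_\infty$ by allowing all measurable inputs with $|u|\le U$. Finally, $\mathcal V_{\rm rel}$ is the supremum over $\beta>0$ of $\limsup_T X(T)/T$ for the relay.

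## IV. A speed limit for spiking control

Near stall, momentum builds slowly during a stroke, and a fixed fraction of it is lost at each reversal. Fast crawling therefore requires long strokes. A single mode cannot keep the body moving for long, so long strokes require spikes. We make these two statements quantitative.

The strain obeys a stable linear equation with forcing bounded by $U+b$. Hence there are constants $L\le C$ and $b<A\le C$ such that

$$|s|\le L/2,\qquad |w'|\le A\ \text{ while coasting}. \tag{4}$$

Fix $T$ and a level $q_0>0$. Call a time in $[0,T]$ *productive* if $q>q_0$ and $q'>-q/2$. Let $G_i$ be the productive time in the $i$-th stroke.

**Proposition IV.1 (Speed requires long strokes).** *Under Assumption 1, for every input and any such constants $L,A$:*

*a) $q\le C\sqrt\delta$ and $q\le q_0+C\delta\max_iG_i$ on $[0,T]$;*

*b) $\displaystyle \frac{X(T)}T\le\delta+\frac{q_0}2+\frac{A\delta}{4aT}\sum_iG_i^2$;*

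*c) $\displaystyle \frac{X(T)}T\le\delta+\sqrt{\frac{LA\delta}{8a}}$.*

*Proof.* See Appendix I.A.

Let $\kappa$ be the least number with $\kappa\ge\sqrt2$ and $\kappa+1/\kappa\ge2\zeta$.

**Proposition IV.2 (Long strokes require spikes).** *Under Assumption 1, consider a controller with $m$ modes and a stroke containing $K$ spikes. For every $\rho\ge2\delta$, the productive time $G$ of the stroke satisfies*

$$G\le4\sqrt{(K+1)\Lambda}+\Big(\kappa+\frac\rho{q_0}\Big)\Lambda,\qquad \Lambda:=4m\log\Big(1+\frac{L}{2m\rho}\Big). \tag{5}$$

*Proof.* See Appendix I.B.

**Theorem IV.3 (Speed limits).** *Under Assumption 1, for every $T>0$ the mean speed $X(T)/T$ is at most:*

*a) $C\sqrt\delta$, for every input;*

*b) $C\sqrt\delta\,F(m\nu\sqrt\delta)$, for $m\ge2$ modes and at most $\nu T$ spikes, where $\nu\ge1$;*

*c) $C\delta\log(1/\delta)$, for two modes and at most one spike per stroke;*

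*d) $C\delta\,\Theta$, if no stroke lasts longer than $\Theta\ge1$.*

*Proof.* See Appendix I.C.

Strokes at resonance have bounded duration, so part d) confirms that resonant gaits cannot exceed the order of (2). Part c) applies to the controller of [1] at every threshold.

## V. Reaching the limit: a bursting controller

Take $m\ge2$ equally spaced constant modes, including $\pm U$. Fix a pulse length $\tau$, and put $\Gamma=8(1+\zeta)$. During extension, the controller repeats the following *cycle*, which starts and ends with the tail at rest ($w=q$).

1. **Select.** Choose the smallest level $u_j$ with $d:=u_j-b-s\ge\Gamma(q+\delta)$.
2. **Push.** Apply $u_j$ for time $\tau$.
3. **Brake.** Apply $-U$ until $w=q$ again.

If no level qualifies in step 1, the controller **reverses**: it keeps $u=-U$ until $w=-q$. It then runs the reflected rule for contraction, and so on.

The pushes keep the tail slipping, so it supplies its full friction force. The brakes prevent the stroke from finishing early. For $m=2$, each stroke carries a burst of brief pulses of the opposite sign. The controller uses the strain and the two segment velocities.

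**Theorem V.1 (The speed limit is attained).** *Under Assumption 1, there is $\nu_0=\nu_0(U,b,\zeta)\ge1$ with the following property. For $m\ge2$, $\nu\ge\nu_0$ and $\tau=2/\nu$, the bursting controller fires at most $\nu T$ spikes by time $T$, and*

$$\liminf_{T\to\infty}X(T)/T\ge c\sqrt\delta\,F(m\nu\sqrt\delta).$$

*Moreover, uniformly in $m\ge2$ and $\nu\ge1$,*

$$\mathcal V_m(\nu)\asymp\delta\,m\nu\log\Big(1+\frac1{m\nu\sqrt\delta}\Big),\qquad \mathcal V_\infty\asymp\sqrt\delta. \tag{6}$$

*Proof.* See Appendix II.

Up to constants, only the product $m\nu$ matters. Adding force levels and firing faster are interchangeable.

**Corollary V.2 (The cost of near-optimal speed).** *Fix $\gamma>0$. Under Assumption 1 and for small $\delta$, a controller with $m\ge2$ modes and rate budget $\nu\ge1$ can reach mean speed $\gamma\sqrt\delta$ only if $m\nu\ge c_\gamma\delta^{-1/2}$. It must also perform strokes lasting at least $c_\gamma\delta^{-1/2}$. Here $c_\gamma>0$ depends only on $\gamma,U,b,\zeta$.*

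*Proof.* Apply Theorem IV.3 b) and d), and use $F(x)\to0$ as $x\to0$. ∎

The controller must thus be much faster than the body's natural timescale, or finely quantized, while the gait must be much slower.

## VI. What a spike is worth: exact constants for an overdamped body

For $\zeta\ge3/\sqrt8\approx1.06$, the number $\kappa=\zeta+\sqrt{\zeta^2-1}$ is the slow relaxation time of the body. This range includes the damping ratios $2$ and $4.7$ used in [1]. Put

$$\mu:=\frac{2U-b}{4b}.$$

**Theorem VI.1 (Exact asymptotic speeds).** *Let Assumption 1 hold with $\zeta\ge3/\sqrt8$. Let $\delta\to0$, with $\nu=\nu(\delta)\ge1$.*

*a) The best relay satisfies*

$$\mathcal V_{\rm rel}\sim\mu\,\kappa\,\delta\log\frac1\delta .$$

*b) If $\nu\sqrt\delta\to0$, then*

$$\mathcal V_\pm(\nu)\sim\mu\,(\nu+\kappa)\,\delta\log\frac1{\delta\nu^2}.$$

*c) If $\nu\sqrt\delta\to\infty$, then*

$$\mathcal V_\pm(\nu)\sim\mathcal V_\infty\sim\sqrt{\mu S\delta}.$$

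*Proof.* See Appendix III.

For fixed $\nu\ge1$, parts a) and b) give $\mathcal V_\pm(\nu)/\mathcal V_{\rm rel}\to1+\nu/\kappa$. Part c) shows that two force levels, switched fast enough, are asymptotically as good as any bounded input.

**Remark 1.** The relay that attains a) has threshold asymptotic to its strain amplitude, so it satisfies the matching condition of [1] in the limit. Its frequency tends to zero, however, and its speed exceeds (2) by an unbounded factor. Near stall, matching and resonance are distinct conditions.

## VII. Conclusion & Perspectives

Near stall, the speed of the two-segment crawler is governed by the product of its firing rate and its number of actuation modes. Resonance can be improved by a factor of order $\delta^{-1/2}$ under the same force bound. Bursting realizes this improvement, and no controller achieves a larger order. These results do not contradict [1], whose optimization assumes strong anisotropy on level ground. They show that its conclusion does not extend to small propulsion margins.

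We have not determined the exact constants at the transition $\nu\asymp\delta^{-1/2}$, or for $\zeta<3/\sqrt8$. In those cases (6) gives only the order. Smooth friction, sensing delays, and a realization of the controller as a smooth excitable circuit remain to be studied.

## Appendix I: Proofs of Section IV

### A. Proof of Proposition IV.1

Put $y=(q-q_0)_+$ and $\mathcal B=\{t\le T:|w|\ge q>q_0\}$. Outside $\mathcal B$, either $y=0$ or the crawler coasts, so $y'\le0$. Since $w$ is Lipschitz, only finitely many strokes $I_1,I_2,\dots$ meet $\mathcal B$. Let $y_i$ and $y_i^+$ be the values of $y$ at the infimum and supremum of $\mathcal B\cap I_i$. Then $y_1=0$.

*Loss at a reversal.* We claim that

$$y_{i+1}\le r\,y_i^+,\qquad r:=\frac{A-a}{A+a}. \tag{7}$$

We may assume $y_{i+1}>0$. Let $(t_1,t_2)$ be the gap between $\mathcal B\cap I_i$ and $\mathcal B\cap I_{i+1}$. Since $y$ is non-increasing there, $q>q_0$ and the crawler coasts throughout the gap. At both endpoints $|w|\ge q$, and $w$ vanishes in between. Hence

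$$q(t_1)+q(t_2)\le A(t_2-t_1),\qquad q(t_1)-q(t_2)=a(t_2-t_1).$$

This gives $q(t_2)\le rq(t_1)$, which implies (7). Note that $1-r\ge c$.

*Pointwise bounds.* We have $yy'\le\delta|w|$, and $\int|w|\,dt\le L$ over a stroke. So $y^2$ grows by at most $2\delta L$ in each stroke. Induction with (7) gives

$$y\le Y:=\sqrt{\frac{2\delta L}{1-r^2}},\qquad y_i\le rY. \tag{8}$$

Letting $q_0\to0$ proves $q\le C\sqrt\delta$.

In particular $q<2a$, so coasting times are not productive. The set $\mathcal A$ of productive times therefore lies in $\mathcal B$, up to a null set. We have $y'\le\delta$ on $\mathcal A$ and $y'\le-y/2$ off $\mathcal A$. Thus $y_i^+\le y_i+\delta G_i$, and (7) gives

$$y_i\le\delta\sum_{j<i}r^{i-j}G_j. \tag{9}$$

This completes a).

*Distance.* Integrating $y'$ over $[0,T]$ gives $\int_{[0,T]\setminus\mathcal A}y\,dt\le2\delta T$. With $D_i=\int_{\mathcal A\cap I_i}y\,dt$, we obtain

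$$X(T)\le\Big(\delta+\frac{q_0}2\Big)T+\frac12\sum_iD_i,\qquad D_i\le\min\Big\{y_iG_i+\frac{\delta G_i^2}2,\ L\Big\}. \tag{10}$$

The bound $D_i\le L$ uses $y\le|w|$ on $\mathcal A$. By (9) and $2G_iG_j\le G_i^2+G_j^2$,

$$\sum_iD_i\le\frac\delta2\sum_{i,j}r^{|i-j|}G_iG_j\le\frac\delta2\,\frac{1+r}{1-r}\sum_iG_i^2 .$$

Since $(1+r)/(1-r)=A/a$, this proves b).

For c), (8) and (10) give $D_i/G_i\le\min\{rY+\delta G_i/2,\ L/G_i\}$ when $G_i>0$. The first expression increases with $G_i$ and the second decreases. They agree at $G_i=(1-r)Y/\delta$, where their value is

$$\frac{(1+r)Y}2=\sqrt{\frac{LA\delta}{2a}}.$$

Insert this in (10), use $\sum_iG_i\le T$, and let $q_0\to0$. ∎

### B. Proof of Proposition IV.2

For a mode $\varphi$, let its *balance point* $s_\varphi$ be the unique zero of $\varphi(s)-b-s$. By monotonicity, this function is at least $s_\varphi-s$ to the left of $s_\varphi$, and at most $s_\varphi-s$ to the right.

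**Lemma A.1.** *Let $J$ be an interval within an extension stroke on which the mode is $\varphi$. Put $\lambda_J=\int_J w/|s-s_\varphi|\,dt$.*

*i) If $s<s_\varphi$ on $J$, then $|J|^2\le\lambda_J(2+\kappa|J|)$.*

*ii) If $s\ge s_\varphi+2\delta$ on $J$, then $|J\cap\mathcal A|^2\le8\lambda_J$.*

*Proof.* i) Let $J$ start at time $0$, and set $\phi=w/(s_\varphi-s)\ge0$. Since $g\le b$,

$$\phi'\ge1-2\zeta\phi+\phi^2\ge(1-\kappa\phi)(1-\phi/\kappa).$$

Put $z=2/(2+\kappa t)$ and $\psi=(1-z^2)/\kappa$. Then $\psi(0)=0$. Because $\kappa^2\ge2\ge1+z$,

$$\psi'=z^3\le z^2\Big(1-\frac{1-z^2}{\kappa^2}\Big)=(1-\kappa\psi)(1-\psi/\kappa).$$

Comparison gives $\phi\ge\psi$, and $\int_0^{|J|}\psi\,dt=|J|^2/(2+\kappa|J|)$.

ii) Whatever the value of $g$, (3) gives

$$(w+q)'=u-a-s-2\zeta w\le\delta-(s-s_\varphi)\le-(s-s_\varphi)/2.$$

Let $t_1$ be the right endpoint of $J$. Since $s$ increases and $(w+q)(t_1)\ge0$,

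$$(w+q)(t)\ge(t_1-t)(s(t)-s_\varphi)/2.$$

At productive times $w\ge(w+q)/2$. Hence

$$\lambda_J\ge\frac14\int_{J\cap\mathcal A}(t_1-t)\,dt\ge\frac{|J\cap\mathcal A|^2}8.\qquad ∎$$

Cut the stroke at its spikes, and wherever $|s-s_\varphi|=\rho$ for the current mode. Call a piece *near* if $|s-s_\varphi|<\rho$ on it, and *far* otherwise. There are at most $2(K+1)$ far pieces.

Let $H(s)$ be the distance from $s$ to the nearest of the $m$ balance points. Since $|\{H\le z\}|\le2mz$,

$$\int_{-L/2}^{L/2}\frac{ds}{\max(\rho,H(s))}\le2m\int_0^{L/(2m)}\frac{2\,dz}{\rho+z}=\Lambda.$$

The strain is monotone in the stroke, so the far pieces satisfy $\sum_J\lambda_J\le\Lambda$. By Lemma A.1, each has productive time at most $\sqrt{8\lambda_J}+\kappa\lambda_J$. By Cauchy–Schwarz, their total is at most $4\sqrt{(K+1)\Lambda}+\kappa\Lambda$.

The near pieces cover a set of strains of measure at most $\rho\Lambda$. Since $w>q_0$ at productive times, they contribute at most $\rho\Lambda/q_0$. This proves (5). ∎

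### C. Proof of Theorem IV.3

Part a) follows from Proposition IV.1 c). Part d) follows from Proposition IV.1 b), using $\sum_iG_i^2\le\Theta T$ and $q_0=\delta$. For c), take $q_0=\delta$ and $\rho=2\delta$ in (5). This gives $G_i\le C\log(1/\delta)$, and Proposition IV.1 b) applies again.

For b), put $x=m\nu\sqrt\delta$. If $x\ge1$, then $F(x)\ge\log2$ and a) suffices. Otherwise take $q_0=2\delta m\nu$ and $\rho=\nu q_0$. Then

$$\Lambda=4m\log\Big(1+\frac L{4x^2}\Big)\le Cm\log(1+1/x).$$

By (5), a stroke with $K_i$ spikes has $G_i\le4\sqrt{K_i\Lambda}+B$, where $B=4\sqrt\Lambda+(\kappa+\nu)\Lambda$. Multiplying by $G_i$ and absorbing $G_i^2/2$ gives

$$G_i^2\le16K_i\Lambda+2BG_i.$$

Since $\sum_iK_i\le\nu T$ and $\sum_iG_i\le T$, we get $\sum_iG_i^2\le Cm\nu\log(1+1/x)\,T$. Proposition IV.1 b) finishes the proof. ∎

## Appendix II: Proof of Theorem V.1

### A. Phases and reversals

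A *launch state* is either the initial state or a state with $w=q$ and $s=-S+O(\sqrt\delta)$. A *phase* is an interval that starts at a launch state, slips except at finitely many instants, and ends with $w=q$ and $s=S+O(\sqrt\delta)$. Reflected versions are understood.

If a phase lasts $\Theta_i$, its initial and final values of $q$ satisfy $Q_i=P_i+\delta\Theta_i$. By Proposition IV.1 a), both are $O(\sqrt\delta)$.

Apply $u=-U$ at the end of a phase. The coasting solution has $q'=-a$ and $w'=-(2U-b)+O(\sqrt\delta)$. Because $2U-b>b$, the difference $w-q$ becomes negative. The sum $w+q$ falls from $2Q_i$ to zero at rate $2U+O(\sqrt\delta)$. The reversal therefore lasts $O(\sqrt\delta)$, changes $s$ by $O(\delta)$, and ends at a reflected launch state with

$$P_{i+1}=\big(r_0+O(\sqrt\delta)\big)Q_i,\qquad r_0:=1-b/U. \tag{11}$$

**Lemma A.2.** *If phases and reversals alternate, and eventually $\Theta_i\ge\Theta\ge1$, then*

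$$\liminf_{T\to\infty}X(T)/T\ge(1-O(\sqrt\delta))\,\mu\delta\Theta.$$

*Proof.* By (11), $\liminf_iP_i\ge(1-O(\sqrt\delta))\,\delta\Theta\,r_0/(1-r_0)$. The mean of $q$ over phase $i$ is $P_i+\delta\Theta_i/2$, and $r_0/(1-r_0)+1/2=2\mu$. Reversals occupy a fraction $O(\sqrt\delta)$ of the time, and the speed is $q/2$. ∎

### B. The cycles form a phase

Choose $\nu_0$ large, so that $\tau=2/\nu$ is small. Consider a cycle starting at strain $s_0\ge-U$. Its selected level gives $\Gamma(q+\delta)\le d\le2U$. For the first unit of time, $q\le d/\Gamma$. Put $e=w-q$.

During the push, the slipping equations give

$$e'=d-(s-s_0)-2\zeta(q+e)-\delta.$$

As long as $0\le e\le d\tau$, we have $0\le w\le d(1/\Gamma+\tau)$ and $0\le s-s_0\le d(1/\Gamma+\tau)$. The terms subtracted from $d$ then total at most

$$\big[(2+2\zeta)/\Gamma+(1+2\zeta)\tau\big]d\le d/2.$$

Hence $d/2\le e'\le d$ throughout the push, and the crawler does slip.

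During the brake, $e'=-U-b-s-2\zeta w-\delta\le-b$. The cycle thus lasts between $\tau$ and $(1+d/b)\tau\le1$. Let $Q$ be any upper bound for $q$ in the cycle. Integrating $w=q+e$, its strain increment $\Delta s$ satisfies

$$\frac{d\tau^2}4\le\Delta s\le\frac\tau\nu\Big(1+\frac db\Big)(d+\nu Q),\qquad \Delta s\le C\tau d\le\frac d2. \tag{12}$$

The last bound keeps $s<S$. Since $d\ge\delta$, the first bound shows that only finitely many cycles precede a reversal. From now on, let $Q$ be the value of $q$ after these cycles, and put $\bar\rho=\Gamma(Q+\delta)$. The stopping rule gives $S-\bar\rho<s<S$ at that time. The cycles therefore form a phase, and the construction continues indefinitely.

Each completed push accounts for at most two spikes: one at its end, and one at the start of the next push. At most $2T/\tau=\nu T$ spikes occur by time $T$.

### C. Duration of a phase

Consider any phase after the first, with duration $\Theta$. It traverses $[-\bar\rho,S-\bar\rho]$. On this interval define

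$$d_*(s)=\min\{u_j-b-s:\ u_j-b-s\ge\bar\rho\}.$$

With level spacing $h=2U/(m-1)$, we have $d_*(S-\bar\rho-z)=\bar\rho+(z\bmod h)$.

Suppose $s$ is traversed in a cycle with parameter $d$. The level defining $d_*(s)$ also qualified at the start of that cycle, so it is at least the selected level. By (12), $d_*(s)\ge(1-C\tau)d$. Each cycle lasts at least $\tau$, so summing (12) over the cycles gives

$$\Theta\ge(1-C\tau)^2\,\nu\int_{-\bar\rho}^{S-\bar\rho}\frac{ds}{(1+d_*/b)(d_*+\nu Q)}. \tag{13}$$

For any $p>0$, the function $1/(p+(z\bmod h))$ decreases within each period. Its integral over $[0,S]$ is therefore at least $(S/h)\log(1+h/p)$. We apply this with $p=\bar\rho+\nu Q\le C\nu(Q+\delta)$, noting that $d_*\le C$ and $h\asymp1/m$. The result is

$$Q\ge\delta\Theta\ge c_1\delta m\nu\log\Big(1+\frac{c_1}{m\nu(Q+\delta)}\Big) \tag{14}$$

for a constant $c_1>0$.

Put $x=m\nu\sqrt\delta$, and suppose that $Q<\tfrac12c_1\sqrt\delta F(x)$. Since $F\le1$, for small $\delta$ we have $m\nu(Q+\delta)\le c_1x$. Then (14) gives $Q\ge c_1\sqrt\delta F(x)$, a contradiction.

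By (11), it follows that $q\ge c\sqrt\delta F(x)$ at all times after the second phase. This proves the first assertion.

For $1\le\nu<\nu_0$, run the controller at rate $\nu_0$ until time $\nu T/\nu_0$, and then hold its mode. No distance is lost afterward, since $q\ge0$. As $F$ is increasing, the lower bound changes by at most the factor $\nu_0$. Combining these bounds with Theorem IV.3, and taking $x\ge1$ for $\mathcal V_\infty$, proves (6). ∎

## Appendix III: Proof of Theorem VI.1

Throughout this appendix, $\kappa+1/\kappa=2\zeta$.

### A. Confinement of the strain

**Lemma A.3.** *For every input, $w>q$ implies $s<S$. Moreover, (4) holds with $L=2S+O(\sqrt\delta)$ and $A=2U-b+O(\sqrt\delta)$.*

*Proof.* Consider a maximal interval on which $w>q$, starting at $t_0$. There $\Xi=s+\kappa(w-q)$ satisfies

$$\Xi'=\kappa(u-b-\delta-s-\kappa w)\le\kappa(S-\delta-\Xi).$$

Since $\Xi(t_0)=s(t_0)$, we get $s(t_0)<s<\Xi\le\max\{s(t_0),S-\delta\}$. The maximum must equal $S-\delta$, which proves the first claim.

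In the region $s\ge S+2\delta$ we therefore have $w\le q$. Consider there

$$N=w_+^2+q^2+(s-S-\delta)^2.$$

If $w>0$, (3) gives $N'/2\le(g-a)(q-w)\le0$, because $g=0$ when $w<q$. If $w\le0$, then $qq'\le\delta|w|$ and $(s-S-\delta)w\le-\delta|w|$, so again $N'\le0$.

On entry to the region, $N\le C\delta$ by Proposition IV.1 a). Hence $s\le S+C\sqrt\delta$, and reflection gives the corresponding lower bound. Finally, while coasting, $|w'|\le U+|s|+2\zeta q$. ∎

### B. Upper bounds

With these constants, Proposition IV.1 c) gives $\mathcal V_\infty\le(1+o(1))\sqrt{\mu S\delta}$. Also $A/(4a)\to\mu$.

For part b), take $q_0=\nu\delta$ and $\rho=\nu q_0$. Put $\Lambda_0=\log(L/\rho)$, which tends to infinity. Consider an extension stroke containing $K$ spikes.

Almost no productive time has $s\ge S$. Indeed, such a time would have $w=q>q_0\ge\delta$ by Lemma A.3. It would follow that

$$2q'=(w+q)'\le\delta-2\zeta q\le-q,$$

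contrary to productivity.

Let $E$ be the time in the stroke with $u=U$ and $s\le S-\rho$. It consists of at most $K/2+1$ intervals, and their values $\lambda_J$ sum to at most $\Lambda_0$. Lemma A.1 i) and Cauchy–Schwarz give

$$E^2\le\Lambda_0(K+2+\kappa E). \tag{15}$$

Distinguishing $E\ge\sqrt{\Lambda_0}$ from $E<\sqrt{\Lambda_0}$, we deduce

$$E^2\le\Lambda_0K+(\kappa\Lambda_0+2\sqrt{\Lambda_0})E.$$

Let $R$ be the remaining productive time. The part with $u=U$ and $S-\rho<s<S$ is at most $\rho/q_0=\nu$. For $u=-U$, the balance point is $-U-b$, which lies at least $b$ below every attained strain. These intervals have $\sum_J\lambda_J\le L/b$, so Lemma A.1 ii) gives

$$R\le C\sqrt{K+1}+\nu,\qquad\text{and hence}\qquad R^2\le CK+C\nu R. \tag{16}$$

Summing over strokes yields

$$\sum_iE_i^2\le\big((\nu+\kappa)\Lambda_0+2\sqrt{\Lambda_0}\big)T,\qquad \sum_iR_i^2\le C\nu T.$$

Since $G_i\le E_i+R_i$, the triangle inequality in $\ell^2$ gives

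$$\sum_iG_i^2\le(1+o(1))(\nu+\kappa)\Lambda_0T.$$

Proposition IV.1 b) now proves the upper bound in b), because $q_0+\delta=o(\nu\delta\Lambda_0)$.

For a relay, take $q_0=\rho=\delta$ and use $K\le1$ in (15) and (16). They give $G_i\le(1+o(1))\kappa\log(1/\delta)$, uniformly in the threshold. This proves the upper bound in a).

### C. Lower bounds

*Part a).* Set $\rho_1=\delta\log^2(1/\delta)$ and $\beta=S-\rho_1$, and start the relay at $u=U$. The preceding bound on $G_i$ and Proposition IV.1 a) show that $q=o(\rho_1)$ at all times.

From a launch state, put $d=S-s$ and $e=w-q$. The slipping equation is $e'=d-2\zeta(e+q)-\delta$. Its right side is positive when $e=0$ and $d\ge\rho_1$. The crawler therefore slips until the threshold is reached.

During this time, $\phi=w/d$ solves $\phi'=(1-\kappa\phi)(1-\phi/\kappa)$ and starts below $1/\kappa$. It increases toward $1/\kappa$, and $d'=-\phi d$. The threshold is thus reached in finite time. That time is at least

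$$\kappa\log(d(0)/\rho_1)\sim\kappa\log(1/\delta).$$

At the switch, $w\le\rho_1/\kappa$. Afterward $e'\le-b$, so $e$ vanishes within time $O(\rho_1)$ while $s$ changes by $O(\rho_1^2)$. This completes a phase. The relay keeps $u=-U$ during the reversal and into the next phase. Lemma A.2 proves a). The strain overshoots $\beta$ by $O(\rho_1^2)$, which also justifies Remark 1.

*Part b), when $\nu\to\infty$.* Use the bursting controller with $m=2$, and put $x=\nu\sqrt\delta\to0$. A phase of duration $\Theta$ lies in a stroke with at most $\nu\Theta+1$ spikes. With $q_0=2\nu\delta$, the productive time of this stroke is at least $\Theta-2\nu$.

Applying (5) with $\rho=\nu q_0$ gives $\Theta\le C\nu\log(1/x)$. By (11), all sufficiently late phases then satisfy

$$\nu(Q+\delta)\le Cx^2\log(1/x).$$

Here $d_*=S-s$. Using $1/(1+d_*/b)\ge1-d_*/b$ in (13), we obtain

$$\Theta\ge(1-C\tau)^2\nu\Big(\log\frac1{\nu(Q+\delta)}-C\Big)\ge(1-o(1))\,\nu\log\frac1{\delta\nu^2}.$$

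Lemma A.2 gives b), since $\nu+\kappa\sim\nu$. This argument applies from any launch state.

*Part b), when $\nu$ is bounded.* Put $\nu_1=\log(1/\delta)$ and $\theta=(\nu-2/\nu_1)/\nu_1$. Run the relay of part a) until its first launch state after time $(1-\theta)T$. Then run the bursting controller at rate $\nu_1$.

Relay phases last at least $\nu_1$. The total number of spikes is therefore at most $T/\nu_1+\theta\nu_1T+O(1)$, which is below $\nu T$ for large $T$. As $T\to\infty$, the mean speed is at least

$$(1-o(1))\,\mu\delta\Big[(1-\theta)\kappa\log\frac1\delta+\theta\nu_1\log\frac1{\delta\nu_1^2}\Big]\sim\mu(\kappa+\nu)\delta\log\frac1{\delta\nu^2}.$$

Every sequence of rates has a subsequence that is bounded or tends to infinity, so b) follows.

*Part c).* Use the bursting controller with $m=2$, so that $\tau=o(\sqrt\delta)$. During a phase, $0\le w-q\le2U\tau$, and the phase lasts at most $Q_i/\delta=O(\delta^{-1/2})$. Each phase after the first therefore has

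$$\int q\,dt=\int w\,dt+o(1)=2S+o(1).$$

Since $q'=\delta$, this means $Q_i^2=P_i^2+(4S+o(1))\delta$. Together with (11), it gives $Q_i^2\sim4S\delta/(1-r_0^2)$ for all sufficiently late phases. Their durations satisfy

$$\Theta_i=\frac{Q_i-P_i}\delta\sim\sqrt{\frac{4S(1-r_0)}{(1+r_0)\delta}}=\sqrt{\frac S{\mu\delta}}.$$

Lemma A.2 gives $\mathcal V_\pm(\nu)\ge(1-o(1))\sqrt{\mu S\delta}$. Since $\mathcal V_\pm(\nu)\le\mathcal V_\infty$, the upper bound in Appendix III.B completes the proof. ∎
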